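# EXACT UNIFORM CONVERGENCE RATES OF CONVEX M-ESTIMATORS IN NONPARAMETRIC REGRESSION FOR EVERY ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a regression function $g_0$ of Hölder smoothness $r$ on $[0,1]$, a design density bounded away from zero and infinity, and i.i.d. errors, independent of the design, with an arbitrary distribution $F$. We determine the best worst-case uniform error that can be reached by minimizing a convex loss plus a convex penalty, both chosen without the responses. Up to constants free of $F$, it is $k_n^{-r}$, where $k_n$ is given explicitly by the concentration of $F$ within its tails. The lower bound holds for all finite convex losses and all convex penalties, with ties among minimizers resolved unfavorably. B-spline M-estimators of order at least $r$ attain it. A version with a data-driven loss and knot number uses neither $F$ nor $r$, and attains it for $g_0$ up to the unidentifiable additive constant. We also characterize the laws for which a convex M-estimator can improve on Stone's rate. The rate $k_n^{-r}$ is minimax among all estimators when $F$ is log-concave, but for some other laws convexity costs a power of $n$.

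*Key words and phrases:* Adaptive estimation, B-spline function, convex loss, M-estimator, nonregular errors, optimal rate of convergence.

## 1. Introduction

Most robust smoothers replace the squared residual by another convex function of the residual. Convexity makes the fit computable and rules out spurious local minima. It still leaves a wide choice of loss, and one would like to know how much the best choice can achieve and whether the data can find it.

Let
$$Y_i=g_0(T_i)+u_i,\qquad 1\le i\le n, \tag{1.1}$$
where the $T_i$ are i.i.d. on $[0,1]$, and the $u_i$ are independent of the $T_i$ and are i.i.d. copies of $u\sim F$. By a *convex M-estimator* we mean a minimizer, with finite value, of
$$\sum_{i=1}^n\rho(Y_i-g(T_i))+\Pi(g). \tag{1.2}$$
Here $\rho:R\to R$ is convex, and $\Pi$ is a convex functional of $g$ with values in $(-\infty,\infty]$. Both may depend on $n$, $F$ and the smoothness class, and $\Pi$ may depend on the $T_i$. Neither depends on the $Y_i$. This covers regression splines with any prescribed knots, M-type smoothing splines (Cox (1983)), penalized splines, total variation penalties and convex shape constraints.

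Shi and Li (1995) studied (1.2) over a space of B-splines. For a fixed loss satisfying moment and curvature conditions, deterministic knots and smoothness $r>1/2$, they obtained the $\mathcal L^2$ rate $n^{-(r-l)/(2r+1)}$ for the $l$th derivative. This is the optimal rate of Stone (1982). Its optimality, however, is a property of regular error laws. For uniform or exponential errors, for example, the choice of $\rho$ changes the exponent.

In this paper we find the best rate of convex M-estimation in the uniform norm for every $F$. Let $\mathcal A$ be the set of continuous nondecreasing functions $\Psi:R\to[-1/2,1/2]$, and put
$$\eta(\delta)=\sup_{\Psi\in\mathcal A}E\{\Psi(u+\delta)-\Psi(u)-\Psi^2(u+\delta)-\Psi^2(u)\}, \tag{1.3}$$
$$k_n=\max\{k\in\{1,2,\ldots\}:\ \eta(k^{-r})\ge k\log n/n\}, \tag{1.4}$$
with $k_n=0$ if the set is empty. Suppose the design density is bounded away from zero and infinity. We prove that no convex M-estimator has worst-case uniform error of smaller order than $k_n^{-r}$ on a Hölder class, and that a B-spline M-estimator of order at least $r$ attains this rate. It can do so without knowing $F$ or $r$, if $g_0$ is estimated up to an additive constant. The estimator is described in Section 2, and the theorems are stated in Section 3. Section 4 contains examples and Section 5 the proofs.

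The closest earlier work is that of Feng, Kao, Xu and Samworth (2024). They find the convex loss of smallest asymptotic variance in linear regression with finite Fisher information. Young, Shah and Samworth (2026) adapt the constant in the risk of local polynomials to the error law, and Cattaneo, Feng and Shigida (2024) give uniform rates for spline and related M-estimators in regular models. Faster parametric rates through a data-driven $L_p$ loss are due to Lai and Lee (2008) and Kao, Xu and Zhang (2024). Adaptation to symmetric log-concave errors is treated by Compton and Valiant (2025) and Compton and Schramm (2026). In nonparametric regression, Jirak, Meister and Reiss (2014) adapt to one-sided errors of unknown sharpness, and Baraud, Birgé and Sart (2017) handle irregular errors by a nonconvex method. Celentano and Montanari (2022) prove a different barrier for convex penalties in high-dimensional linear models. We know of no earlier rate theory, with matching bounds, for convex M-estimation under an arbitrary error law.

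## 2. Construction of the Estimator

Fix an integer $m\ge0$. Let $\mathcal S_k$ be the space of splines of order $m+1$ on $[0,1]$ with simple knots $j/k$. Let $B_1,\ldots,B_{k+m}$ be its normalized B-splines for the uniformly extended knots. Write $\|h\|$ for the uniform norm, and put $\|h\|_*=\inf_{a\in R}\|h-a\|$. When $F$ is unknown and unrestricted, (1.1) determines $g_0$ only up to a constant, so $\|\cdot\|_*$ is the appropriate loss.

The procedure has one tuning constant $\lambda$. Let $\mathcal K$ consist of the numbers $1,2,4,\ldots$ not exceeding $n/(\lambda\log n)$.

*Choice of the loss.* For $k\in\mathcal K$, cut $[0,1/k)$ into $2m+1$ equal intervals. Call $(\Psi,d)\in\mathcal A\times[0,\infty)$ *admissible at level $k$* if there is a polynomial $p$ of degree at most $m$ such that, for each of these intervals $J$,
$$\begin{aligned}\sum_{T_i\in J}(\Psi-\Psi^2)(Y_i-p(T_i)+d)&\ge\lambda\log n,\\ \sum_{T_i\in J}(\Psi+\Psi^2)(Y_i-p(T_i)-d)&\le-\lambda\log n.\end{aligned} \tag{2.1}$$
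Thus a shift by $d$ in either direction moves the local estimating function clearly away from zero, after allowance for its variance. Set
$$d_k=n^{-m-1}+\inf\{d:\ \text{some }(\Psi,d)\text{ is admissible at some level }k'\ge k\}.$$
Then $d_k$ is nondecreasing in $k$. Discard the $k$ with $d_k=\infty$. The functions $\Psi\pm\Psi^2$ are nondecreasing, so admissibility persists when $d$ increases. We can therefore pick $\Psi_k$ such that $(\Psi_k,d_k)$ is admissible at some level $k'\ge k$.

*The fit.* Let $\rho_k$ be a primitive of $\Psi_k$, and let $\widehat g_{nk}$ be any minimizer of $\sum_i\rho_k(Y_i-s(T_i))$ over $s\in\mathcal S_k$. One exists because $\Psi_k$ takes both signs. It satisfies
$$\sum_{i=1}^n\Psi_k(Y_i-\widehat g_{nk}(T_i))B_j(T_i)=0,\qquad 1\le j\le k+m. \tag{2.2}$$

*Choice of the knot number.* Following the idea of Lepski (1991), let $\widehat k$ be the smallest retained $k$ for which
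$$\|\widehat g_{nk}-\widehat g_{nk'}\|_*\le\lambda d_{k'}\quad\text{for all retained }k'>k. \tag{2.3}$$
The estimator is $\widehat g_n=\widehat g_{n\widehat k}$, or zero if no $k$ is retained.

Given $p$ and $d$, (2.1) is a convex feasibility problem in finitely many values of $\Psi$. The only nonconvex search is therefore over $m+2$ real parameters. We do not study running time.

## 3. Asymptotic Theory

Let $r>0$ and $M_0>0$, and let $m_0$ be the largest integer below $r$. Denote by $\mathcal H$ the set of functions $h$ on $[0,1]$ with
$$|h^{(m_0)}(t)-h^{(m_0)}(t')|\le M_0|t-t'|^{r-m_0},\qquad 0\le t,t'\le1.$$
We use the following conditions, neither of which involves $F$.

**Condition 1.** $T_1$ has a density lying between constants $b_1>0$ and $b_2<\infty$ on $[0,1]$.

**Condition 2.** $g_0\in\mathcal H$ and $r\le m+1$.

Throughout, $n\ge2$, and the events considered are taken to be measurable. The first theorem is the lower bound.

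**Theorem 1.** *Assume Condition 1 and let $\zeta>0$. There is a $c_0>0$, depending only on $r,M_0,b_1,b_2,\zeta$, with the following property. For every $F$ and $n$ with $k_n\ge1$ there is a finite set $\mathcal G\subset\mathcal H$ such that, for all $\rho$ and $\Pi$ as in (1.2) and all $a\in R$,*
$$\frac1{|\mathcal G|}\sum_{g_0\in\mathcal G}P_{g_0}\left\{\begin{array}{l}(1.2)\text{ has a minimizer, and every minimizer}\\ g\text{ satisfies }\|g-g_0-a\|\le c_0k_n^{-r}\end{array}\right\}\le\exp(-k_nn^{-\zeta}). \tag{3.1}$$

The second shows that B-splines attain the bound.

**Theorem 2.** *Assume Conditions 1 and 2. There is a $\lambda_0$ depending only on $m,b_1,b_2$, and for each $\lambda\ge\lambda_0$ a constant $C$ depending only on $m,b_1,b_2,\lambda,r,M_0$, such that the following hold for every $F$ and $n$ with $k_n\ge C$.*

(i) *There are a nonrandom convex $\rho$ and an integer $k$, not depending on $g_0$, such that with probability at least $1-1/n$ every minimizer $s\in\mathcal S_k$ of $\sum_i\rho(Y_i-s(T_i))$ satisfies $\|s-g_0\|\le Ck_n^{-r}$.*

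(ii) *With probability at least $1-1/n$, the estimator of Section 2 satisfies*
$$\|\widehat g_n-g_0\|_*\le Ck_n^{-r},\qquad \|\widehat g_n^{(l)}-g_0^{(l)}\|\le Ck_n^{-(r-l)}\quad(1\le l<r).$$

To make the rate explicit, define for $\nu=0,1,\ldots$
$$Q_\nu(\delta)=\sup\{F(x)-F(x-\delta):\ F(x)\le2^{-\nu}\ \text{ or }\ 1-F(x-\delta)\le2^{-\nu}\}.$$
This is the largest mass of an interval of length $\delta$ lying in a tail of probability at most $2^{-\nu}$. In particular, $Q_0$ is Lévy's concentration function.

**Theorem 3.** *Let $S(\delta)=\sum_{\nu\ge0}2^\nu Q_\nu(\delta)^2$. For every $F$ and $\delta>0$,*
$$S(\delta)/48\le\eta(\delta)\le S(\delta).$$

Put $f_\nu=\sup_\delta Q_\nu(\delta)/\delta$ and $i(F)=\sum_\nu2^\nu f_\nu^2\in(0,\infty]$. If $F$ has a bounded density, $f_\nu$ is its essential supremum over the two tails of probability $2^{-\nu}$. Otherwise $f_0=\infty$. We write $a_n\asymp b_n$ when the ratio stays between two positive constants.

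**Corollary 1.** *Fix $F$. If $i(F)<\infty$, then $k_n^{-r}\asymp(\log n/n)^{r/(2r+1)}$. If $i(F)=\infty$, then $k_n^{-r}$ is of smaller order. Hence, under Condition 1, a convex M-estimator can improve on Stone's uniform rate over $\mathcal H$ if and only if $i(F)=\infty$.*

**Corollary 2.** *Assume Condition 1, and let $F$ have a log-concave density. Let $\zeta$ and $\mathcal G$ be as in Theorem 1, and let $0\le l<r$. There is a $c>0$, free of $F$ and $n$, such that any estimator of $g_0^{(l)}$ has uniform error at most $ck_n^{-(r-l)}$ with average probability at most $\exp(-k_nn^{-\zeta})$ over $\mathcal G$. The estimator may use $F$, and for $l=0$ the error may be measured by $\|\cdot\|_*$. Thus the rates in Theorem 2(ii) are minimax for every log-concave law.*

**Remark 3.1.** Theorem 1 also limits tuning by the data. Fix $F$ and $\kappa<1/(2r+1)$, and take any list of at most $\exp(n^\kappa)$ triples $(\rho,\Pi,a)$. Choose $\zeta<1/(2r+1)-\kappa$. By Corollary 1 and a union bound, for each $n$ there is a $g_0\in\mathcal H$ at which the whole list fails simultaneously, with probability tending to one. No rule for selecting from the list can therefore improve the rate. Placing $a$ on a fine grid shows that a data-dependent offset of size up to $\exp(n^\kappa)$ does not help either. Some restriction on tuning is necessary, since a penalty chosen freely from the responses can produce any estimator.

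**Remark 3.2.** If $F$ is known to be symmetric about zero, restrict Section 2 to odd $\Psi$ and use $\|\cdot\|$ in (2.3). Theorem 2(ii) then holds with $\|\cdot\|$ in place of $\|\cdot\|_*$.

**Remark 3.3.** The upper bounds imply $\mathcal L^2$ bounds, but we claim sharpness only in the uniform norm. Outside the log-concave case, the lower bound concerns $g_0$ and not its derivatives. The stepwise knot placement of Shi and Li (1995) is not covered.

## 4. Examples

### 4.1. Rates for particular laws

Suppose that $F$ has a density $f\le C\min(F,1-F)^{2/3}$. Then $f_\nu\le C2^{-2\nu/3}$, so $i(F)<\infty$. This includes the normal, contaminated normal and Cauchy laws simulated by Shi and Li. It also includes a mixture of a normal and a uniform law. Kao, Xu and Zhang (2024) observed that their $L_p$ method does not exploit interior jumps of a density. By Corollary 1, no convex loss or penalty can use the jumps of this mixture to improve the rate.

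For the uniform law, $Q_\nu(\delta)\asymp\min(2^{-\nu},\delta)$. For the gamma law of shape $\alpha$, $Q_\nu(\delta)$ has order $\min(2^{-\nu},\delta^\alpha)$ if $\alpha\le1$, and $\min(2^{-\nu},\delta2^{-\nu(1-1/\alpha)})$ if $\alpha\ge1$. For a density proportional to $|x|^{\alpha-1}e^{-|x|}$ with $0<\alpha<1$, the terms $\nu=0,1$ dominate $S(\delta)$. If $F$ has an atom, $Q_0$ is bounded away from zero. Summation gives Table 1.

Table 1. Best uniform rates of convex M-estimators

| Error law | Order of $\eta(\delta)$ | Order of $k_n^{-r}$ |
|---|---|---|
| Normal, contaminated normal, Cauchy | $\delta^2$ | $(\log n/n)^{r/(2r+1)}$ |
| Normal–uniform mixture | $\delta^2$ | $(\log n/n)^{r/(2r+1)}$ |
| Gamma, shape 2 | $\delta^2\log(1/\delta)$ | $n^{-r/(2r+1)}$ |
| Gamma, shape $\alpha<2$ | $\delta^\alpha$ | $(\log n/n)^{r/(\alpha r+1)}$ |
| Uniform | $\delta$ | $(\log n/n)^{r/(r+1)}$ |
| Interior pole as above, $0<\alpha<1$ | $\delta^{2\alpha}$ | $(\log n/n)^{r/(2\alpha r+1)}$ |
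| Any law with an atom | $1$ | $(\log n/n)^r$ |

### 4.2. A law for which convexity is costly

Let $F$ be the standard normal law conditioned on $|u|\ge1$. Then $i(F)<\infty$, so convex M-estimators are held to Stone's rate.

A nonconvex estimator does better. Choose any $g\in\mathcal H$ that lies within $1/4$ of the fit in Theorem 2(i) and leaves no residual in $(-1,1)$. With probability tending to one $g_0$ qualifies, and then $a=\|g_0-g\|\le1/2$.

Take $k\asymp(n/\log n)^{1/(r+1)}$, and suppose $a\ge Ck^{-r}$ with $C$ large. By (5.1) below and Markov's inequality for polynomials, $g_0-g\ge a/4$ or $g-g_0\ge a/4$ on an interval of length $c/k$. By symmetry, assume the former. Lemma 5.2(i) and (ii) provide a $T_i$ in that interval with $-1-a/4<u_i\le-1$. Its residual lies in $(-1,1)$, which is a contradiction. Hence this estimator has error $O_P((\log n/n)^{r/(r+1)})$.

## 5. Proofs of the Theorems

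Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For $\Psi\in\mathcal A$ put
$$M(x)=E\Psi(u+x),\qquad V(x)=E\Psi^2(u+x).$$
The function $\eta$ is nondecreasing because $\Psi-\Psi^2$ is, and $\eta\le1/2$. The supremum in (1.3) is unchanged if it is taken over all bounded nondecreasing $\Psi$. Indeed, truncation at $\pm1/2$ cannot decrease the objective, and the truncated function is a pointwise limit of members of $\mathcal A$.

Let $\varepsilon_k=\min_{s\in\mathcal S_k}\|g_0-s\|$. Under Condition 2, there are $s_k\in\mathcal S_k$ and $L\ge1$, with $L$ depending only on $m,r,M_0$, such that
$$\|g_0^{(l)}-s_k^{(l)}\|\le Lk^{l-r},\qquad0\le l<r \tag{5.1}$$
(Schumaker (1981, Corollary 6.21)).

**Outline.** For the lower bound we construct pairs of equally likely samples in which $g_0$ moves up on a block while the errors there move down. Convexity prevents one estimator from being accurate on both. For the upper bound we prove a uniform stability property of (2.2) that needs monotonicity of $\Psi$ but no curvature. The lemmas are stated where they are needed and proved at the end.

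**Lemma 5.1.** *For each $\delta>0$ there is a Markov kernel $K$ on $R$ such that $K(x,(-\infty,x-\delta])=1$ for all $x$ and $H^2(FK,F)\le4\eta(\delta)$.*

**Proof of Theorem 1.** Replacing $\rho$ by $\rho(\cdot-a)$ and $\Pi$ by $\Pi(\cdot+a)$, we may take $a=0$. Let $\psi$ be the right derivative of $\rho$.

*Step 1. The set $\mathcal G$.* Let $k=A(k_n+1)$, where $A\ge\max(32,2b_2,800b_2/\zeta)$ is an integer. Take a smooth $\phi$ supported in $(0,1)$, with $0\le\phi\le1$, that equals one on $[0,1]$ outside a set of measure at most $b_1/(12b_2)$. Put $\delta=c_1k^{-r}$ and
$$g_\theta(t)=6\delta\sum_{j=1}^k\theta_j\phi(kt-j+1),\qquad\theta\in\{0,1\}^k.$$
Choose $c_1\le1/10$ so small that all $g_\theta$ lie in $\mathcal H$. These functions form $\mathcal G$. Set $c_0=c_1(2A)^{-r}$, so that $c_0k_n^{-r}\le\delta$. By (1.4),
$$\epsilon:=16\eta(10\delta)\le16(k_n+1)\log n/n. \tag{5.2}$$

Block $j$ is the interval $((j-1)/k,j/k]$. Its *centre* is the part where $\phi(kt-j+1)=1$, and the rest is its *margin*. A design point in a block falls in the margin with probability at most $1/12$.

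*Step 2. A coupling within one block.* Condition on the block to which each $T_i$ belongs, and consider a block with $N$ points. Let $P_0$ be the true law of their pairs $(T_i,u_i)$. Suppose first that $\epsilon<1/25$.

Let $K$ be the kernel of Lemma 5.1 for the shift $10\delta$. Independently for each $i$, and independently of $T_i$, draw
$$U_i^+\sim F,\qquad U_i^0\sim K(U_i^+,\cdot),\qquad U_i^-\sim K(U_i^0,\cdot).$$
Then $U_i^-+10\delta\le U_i^0\le U_i^+-10\delta$. Kernels contract Hellinger distance, so each of the three laws $G$ has $H^2(G,F)\le\epsilon$. Define two error vectors by
$$(u_i^{(0)},u_i^{(1)})=\begin{cases}(U_i^+,U_i^-),&T_i\text{ in the centre},\\(U_i^0,U_i^0),&T_i\text{ in the margin}.\end{cases}$$

For each such $G$ let $\ell=dG/dF$, with $\ell=\infty$ on the singular part. Then
$$G(\ell>4)\le4\epsilon,\qquad\int_{\ell\le4}\ell\,dG\le1+9\epsilon.$$
The first bound holds because $(\sqrt{dG}-\sqrt{dF})^2\ge dG/4$ where $\ell>4$. For the second, use $\ell^2\le9(\sqrt\ell-1)^2+2\ell-1$ on $\{\ell\le4\}$, together with $F(\ell>4)\le G(\ell>4)$.

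Let $\mathcal E$ be the event that all $3N$ variables have likelihood ratio at most 4. As $U_i^+\sim F$, we have $P(\mathcal E)=\pi^N$ with $\pi\ge1-8\epsilon$. For $v=0,1$, let $\Lambda_v$ be the product of the likelihood ratios of the $u_i^{(v)}$. Then $E(\Lambda_v;\mathcal E)\le(1+9\epsilon)^N$. With $\Lambda=8\{(1+9\epsilon)/\pi\}^N$, this gives $P(\mathcal E,\Lambda_v>\Lambda)\le\pi^N/8$.

Next put $W_i=\psi(U_i^0+5\delta)-\psi(U_i^0-5\delta)\ge0$. Given all the $U$'s, the sum of the $W_i$ over the margin has mean at most $\sum_iW_i/12$. Hence
$$\sum_{\rm centre}W_i\ge2\sum_{\rm margin}W_i \tag{5.3}$$
holds with conditional probability at least $3/4$.

The event on which $\mathcal E$, (5.3) and $\max(\Lambda_0,\Lambda_1)\le\Lambda$ all hold thus has probability at least $\pi^N/2$. Restrict the joint law to this event, divide by $\Lambda$, and call the resulting measure $\sigma$. By the bound on $\Lambda_v$, the image $\sigma_v$ of $\sigma$ under $(T_i,u_i^{(v)})_i$ satisfies $\sigma_v\le P_0$. The mass $p$ of $\sigma$ is at least $\{\pi^2/(1+9\epsilon)\}^N/16$, so
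$$p\ge\gamma^N/16,\qquad\gamma=\max(1-25\epsilon,0). \tag{5.4}$$
If $\epsilon\ge1/25$, take $\sigma=0$ when $N>0$ and give it mass $1/16$ when $N=0$. Then (5.4) remains true, with $0^0=1$.

Now generate the blocks independently as follows. Let $\theta_j$ be a fair coin. With probability $p=p_j$, independently of $\theta_j$, call the block *ambiguous*, draw from $\sigma/p$, and use the errors $u^{(\theta_j)}$. Otherwise draw the pairs $(T_i,u_i)$ from $(P_0-\sigma_{\theta_j})/(1-p)$. Then $\theta$ is uniform, and given $\theta$ the sample follows (1.1) with $g_0=g_\theta$.

*Step 3. Convexity.* Condition on everything except the coins of the ambiguous blocks. The design, and hence $\Pi$, is now fixed. We claim that the event in (3.1) occurs for at most one value of these coins.

Suppose it occurs for $\theta\ne\theta'$, with minimizers $g,g'$ and residuals $R_i,R_i'$. Put $\bar g=(g+g')/2$ and $\Delta_i=(g'-g)(T_i)/2$. Replace both $g$ and $g'$ by $\bar g$. The sum of the two penalties does not increase. The sum of the two losses changes by $\sum_iX_i$, where
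$$X_i=\rho(R_i-\Delta_i)-\rho(R_i)+\rho(R_i'+\Delta_i)-\rho(R_i')=\int_0^{\Delta_i}\{\psi(R_i'+x)-\psi(R_i-x)\}\,dx.$$

In a block with $\theta_j=\theta_j'$, the responses agree. There $R_i-\Delta_i=R_i'+\Delta_i=(R_i+R_i')/2$, and convexity gives $X_i\le0$.

Any other block is ambiguous, and by symmetry we may suppose $\theta_j=0$ and $\theta_j'=1$. Each residual is within $\delta$ of the corresponding error.

- In the margin, $|\Delta_i|\le4\delta$, and both arguments of $\psi$ lie within $5\delta$ of $U_i^0$. Thus $X_i\le4\delta W_i$.
- In the centre, $2\delta\le\Delta_i\le4\delta$, while $R_i'+x\le U_i^0-5\delta$ and $R_i-x\ge U_i^0+5\delta$. Thus $X_i\le-2\delta W_i$.

By (5.3), the block contributes at most zero.

It follows that $\bar g$ minimizes both criteria. It is therefore within $\delta$ of both $g_\theta$ and $g_{\theta'}$. This contradicts $\|g_\theta-g_{\theta'}\|=6\delta$ and proves the claim.

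*Step 4. Counting.* By the claim, the left side of (3.1) is at most $E\,2^{-Z}$, where $Z$ is the number of ambiguous blocks. Let $N_1,\ldots,N_k$ be the block counts. Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)). Hence the mean of a product of nonnegative nondecreasing functions of distinct counts is at most the product of the means. With (5.4),
$$E\,2^{-Z}\le E\prod_j(1-\gamma^{N_j}/32)\le\exp\Big(-\sum_jE\gamma^{N_j}/32\Big).$$
Finally, (5.2) gives
$$E\gamma^{N_j}\ge\{1-(1-\gamma)b_2/k\}^n\ge\exp(-50\epsilon b_2n/k)\ge n^{-\zeta}.$$
Since $k\ge32k_n$, (3.1) follows. ∎

Three more lemmas are needed for the upper bound. From here on, $c$ and $C$ depend only on $m,b_1,b_2$ unless we say otherwise. Let $N_J$ be the number of $T_i$ in $J$.

**Lemma 5.2.** *Under Condition 1 there are an absolute constant $C_0$ and an event $\Omega_n$, of probability at least $1-1/n$, on which the following hold for all intervals $J\subset[0,1]$.*

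(i) $b_1n|J|/2-C_0\log n\le N_J\le2b_2n|J|+C_0\log n$.

(ii) *For all intervals $I\subset R$,*
$$\big|\#\{i:T_i\in J,\,u_i\in I\}-N_JP(u\in I)\big|\le N_JP(u\in I)/2+C_0\log n.$$

(iii) *For all nondecreasing $\varphi$ with $|\varphi|\le1$ and all $0<\tau\le1$,*
$$\Big|\sum_{T_i\in J}\{\varphi(u_i)-E\varphi(u)\}\Big|\le\tau N_JE\varphi^2(u)+C_0\tau^{-1}\log n.$$

**Lemma 5.3.** *There are $\lambda_1$ and $C_1$, depending only on $m,b_1,b_2$, for which the following holds on $\Omega_n$. Let $k\ge1$, $\Psi\in\mathcal A$ and $x_-<x_+$ satisfy*
$$(M-V/2)(x_+)\ge\lambda_1k\log n/n,\qquad(M+V/2)(x_-)\le-\lambda_1k\log n/n. \tag{5.5}$$
*If $M(x_0)=0$ and $\widehat s\in\mathcal S_k$ solves (2.2) with the score $\Psi$, then*
$$\|\widehat s-g_0+x_0\|\le C_1(x_+-x_-+\varepsilon_k).$$

**Lemma 5.4.** *For each $\delta>0$ there is a $\Psi\in\mathcal A$ with*
$$(M-2V)(\delta/2)\ge\eta(\delta)/128,\qquad(M+2V)(-\delta/2)\le-\eta(\delta)/128.$$
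*If $F$ is symmetric about zero, $\Psi$ can be taken odd.*

**Proof of Theorem 2.** We work on $\Omega_n$ and put $\delta=k_n^{-r}$.

For (i), let $\rho$ be a primitive of the score in Lemma 5.4, and take $k=\lfloor k_n/(128\lambda_1)\rfloor$. By (1.4), (5.5) holds with $x_\pm=\pm\delta/2$. Since $|x_0|\le\delta/2$, the assertion follows from Lemma 5.3 and (5.1).

For (ii), we first show that every retained $k$ satisfies
$$\|\widehat g_{nk}-g_0\|_*\le C_2(d_k+\varepsilon_k), \tag{5.6}$$
with $C_2$ depending only on $m,b_1,b_2$.

Let $(\Psi_k,d_k)$ be admissible at level $k'\ge k$, with polynomial $p$. Choose a polynomial $q$ of degree at most $m$ with $|g_0-q|\le\varepsilon_k$ on $[0,1/k')$. For each $J$ in (2.1), set
$$x_J^+=\sup_J(q-p)+d_k+\varepsilon_k,\qquad x_J^-=\inf_J(q-p)-d_k-\varepsilon_k.$$
By monotonicity, $\sum_{T_i\in J}(\Psi_k-\Psi_k^2)(u_i+x_J^+)\ge\lambda\log n$. Since $(\Psi\pm\Psi^2)^2\le9\Psi^2/4$, Lemma 5.2(iii) with $\tau=2/9$ yields
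$$N_J\,(M-V/2)(x_J^+)\ge(\lambda-5C_0)\log n.$$
The corresponding bound holds at $x_J^-$. Also $N_J\le Cn/k'$. Hence (5.5) holds at $x_J^\pm$ if $\lambda_0$ is large.

In particular, $M$ has a zero $x_0$, and $x_J^-<x_0<x_J^+$ for every $J$. The closure of each $J$ therefore contains a point at which $|q-p-x_0|\le d_k+\varepsilon_k$. Taking every second interval gives $m+1$ such points, separated by at least $1/\{(2m+1)k'\}$. By Lagrange interpolation, $|q-p-x_0|\le C(d_k+\varepsilon_k)$ on $[0,1/k']$. Thus $x_J^+-x_J^-\le C(d_k+\varepsilon_k)$, and Lemma 5.3 gives (5.6).

Next let $k_0$ be the largest power of two not exceeding $k_n/(C_3\lambda)$, where $C_3\ge1$ is chosen below. It exists when $k_n$ is large enough, and it lies in $\mathcal K$ because $\eta\le1/2$. The intervals $J$ at level $k_0$ have $N_J\ge cn/k_0$. For the score in Lemma 5.4, Lemma 5.2(iii) with $\tau=4/9$ gives
$$\sum_{T_i\in J}(\Psi-\Psi^2)(u_i+\delta/2)\ge N_J\eta(\delta)/128-3C_0\log n\ge\lambda\log n,$$
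provided $C_3$ is large. The corresponding bound holds at $-\delta/2$. Taking $p$ within $\varepsilon_{k_0}$ of $g_0$ on $[0,1/k_0)$ shows that $(\Psi,\delta/2+\varepsilon_{k_0})$ is admissible. Hence $d_{k_0}\le3Lk_0^{-r}$.

Let $k_*\ge k_0$ be the largest $k\in\mathcal K$ with $d_k\le3Lk^{-r}$. Any retained $k'>k_*$ has
$$d_{k'}\ge d_{2k_*}>2^{-m-1}Lk_*^{-r}.$$
By (5.6), $\|\widehat g_{nk_*}-\widehat g_{nk'}\|_*\le C_2(2+2^{m+2})d_{k'}$. So $k_*$ satisfies (2.3) when $\lambda_0$ is large, and $\widehat k\le k_*$. From (2.3) and (5.6),
$$\|\widehat g_n-g_0\|_*\le(3\lambda+4C_2)Lk_*^{-r}.$$
The spaces $\mathcal S_k$, $k\in\mathcal K$, are nested, so $\widehat g_n-s_{k_*}\in\mathcal S_{k_*}$. Markov's inequality gives $\|s^{(l)}\|\le Ck^l\|s\|_*$ for $s\in\mathcal S_k$ and $l\ge1$. Together with (5.1) and $k_*\ge k_n/(2C_3\lambda)$, this proves (ii).

In the setting of Remark 3.2, $M(0)=0$ for every odd score. The same proof then applies with $x_0=0$. ∎

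**Proof of Theorem 3.** For $\Psi\in\mathcal A$,
$$E\{\Psi(u+\delta)-\Psi(u)\}=\int P\{\Psi(u)\le z<\Psi(u+\delta)\}\,dz.$$
If $\{\Psi\le z\}=(-\infty,x]$, the integrand is $F(x)-F(x-\delta)$, and otherwise it is zero. The $z>0$ with $2^{-\nu-1}<P\{\Psi(u+\delta)>z\}\le2^{-\nu}$ form an interval, of length $h_\nu$ say. On it the integrand is at most $Q_\nu=Q_\nu(\delta)$. Moreover,
$$E\Psi^2(u+\delta)\ge\int_0^\infty2zP\{\Psi(u+\delta)>z\}\,dz\ge\sum_\nu2^{-\nu-1}h_\nu^2.$$
The integral over $z>0$, minus $E\Psi^2(u+\delta)$, is therefore at most
$$\sum_\nu(Q_\nu h_\nu-2^{-\nu-1}h_\nu^2)\le S(\delta)/2.$$
The range $z<0$ is treated in the same way, using $P\{\Psi(u)\le z\}$ and $E\Psi^2(u)$. Hence $\eta\le S$.

For the converse, take finitely many $\nu$, and for each a point $x_\nu$ allowed in the definition of $Q_\nu$. Put $q_\nu=F(x_\nu)-F(x_\nu-\delta)$. Let $\chi_\nu=-1_{(-\infty,x_\nu]}$ if $F(x_\nu)\le2^{-\nu}$, and $\chi_\nu=1_{(x_\nu,\infty)}$ otherwise. Then $E\{\chi_\nu(u+\delta)-\chi_\nu(u)\}=q_\nu$. Each of $\chi_\nu(u)$ and $\chi_\nu(u+\delta)$ is nonzero with probability at most $2^{-\nu}$.

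Let $\chi=\sum2^\nu q_\nu\chi_\nu$ and $S'=\sum2^\nu q_\nu^2$. Both $E\chi^2(u)$ and $E\chi^2(u+\delta)$ are at most
$$\sum_{\nu,\nu'}2^{-|\nu-\nu'|/2}(2^{\nu/2}q_\nu)(2^{\nu'/2}q_{\nu'})\le6S'.$$
The nondecreasing function $\chi/24$ thus gives $\eta\ge S'/24-12S'/24^2=S'/48$. Now take the supremum over all choices. ∎

**Proof of Corollary 1.** An interval of length $\delta'$ in a tail can be covered by $\lceil\delta'/\delta\rceil$ intervals of length $\delta$ in the same tail. Hence $Q_\nu(\delta')\le\lceil\delta'/\delta\rceil Q_\nu(\delta)$, and so $Q_\nu(\delta)/\delta\to f_\nu$ as $\delta\to0$. Fatou's lemma and the bound $Q_\nu(\delta)\le f_\nu\delta$ give $S(\delta)/\delta^2\to i(F)$. The assertions follow from (1.4) and Theorems 1–3. ∎

**Proof of Corollary 2.** Without the monotonicity constraint, the objective in (1.3) at shift $t$ is maximized by
$$\frac{f(y-t)-f(y)}{2\{f(y-t)+f(y)\}}.$$
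For log-concave $f$ this function is nondecreasing where it is defined. Consequently
$$4\eta(t)=\int\frac{\{f(y-t)-f(y)\}^2}{f(y-t)+f(y)}\,dy\ge H^2(F,F(\cdot-t)).$$
In the notation of the proof of Theorem 1, the two laws of one observation in a block therefore have Hellinger affinity at least $1-\epsilon/8$. The common part of two laws has mass at least half their squared affinity. For $N$ observations this mass is at least $(1-\epsilon/8)^{2N}/2\ge\gamma^N/16$.

Call a block ambiguous when its data come from the common part. The sample then does not depend on the coins of the ambiguous blocks. Distinct $g_\theta$ are at least $3\delta$ apart in $\|\cdot\|_*$, and their $l$th derivatives are $6\delta k^l\|\phi^{(l)}\|$ apart. For small $c$, an estimator can thus succeed for at most one value of these coins. Step 4 completes the proof. ∎

**Proof of Lemma 5.1.** We construct a least favorable pair in the spirit of Huber and Strassen (1973). Monotone projection of a score is also the device of Feng et al. (2024).

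Let $G$ be the law of $u+\delta$, let $\mu=F+G$, and define $h$ by $dG=(1/2+h)\,d\mu$. Then $|h|\le1/2$, and the objective in (1.3) is $\int(2\Psi h-\Psi^2)\,d\mu$. Let $\mathcal C$ be the closure in $L^2(\mu)$ of the cone of bounded nondecreasing functions, and let $h^*$ be the projection of $h$ on $\mathcal C$. Then
$$\eta(\delta)=\int h^{*2}\,d\mu,\qquad\int(h-h^*)\varphi\,d\mu\le0\quad(\varphi\in\mathcal C).$$
Truncation preserves $\mathcal C$, so $|h^*|\le1/2$.

Define $dF^*=(1/2-h^*)\,d\mu$ and $dG^*=(1/2+h^*)\,d\mu$. Taking $\varphi=\pm1$ shows that these are probability measures. Taking $\varphi=1_{(x,\infty)}$ shows that $F^*$ is stochastically smaller than $F$, and $G$ stochastically smaller than $G^*$. Also
$$H^2(F^*,G^*)\le\int(2h^*)^2\,d\mu=4\eta(\delta).$$

Quantile couplings provide kernels $K_1,K_2$ that never move a point upward, with $FK_1=F^*$ and $G^*K_2=G$. On exceptional null sets we let them be the identity. Let $K_3$ be $K_2$ followed by subtraction of $\delta$, and put $K=K_1K_3$. Then
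$$H(FK,F)=H(F^*K_3,G^*K_3)\le H(F^*,G^*).\qquad∎$$

**Proof of Lemma 5.2.** Write $u_i=F^{-1}(U_i)$ with $U_i$ uniform on $(0,1)$, and represent the $T_i$ in the same way. Given the design, the intervals $J$ determine at most $n^2$ nonempty sets of indices. Parts (i) and (ii) follow from Bernstein's inequality and a union bound, applied on the uniform scale to intervals with endpoints in $\{0,1/n,\ldots,1\}$. Any other interval lies between two of these whose lengths differ by at most $2/n$.

For (iii), fix a set of $N\le n$ indices. By separating positive and negative parts and reflecting, it is enough to treat nonincreasing functions $\varphi:(0,1)\to[0,1]$ of the $U_i$.

Put $\bar\nu=\lceil\log_2n\rceil$. Let $I_\nu=(2^{-\nu-1},2^{-\nu}]$ for $0\le\nu<\bar\nu$, and $I_{\bar\nu}=(0,2^{-\bar\nu}]$. Write $n_\nu=N|I_\nu|$ and $h_\nu=\sup_{I_\nu}\varphi$. Let $X_\nu$ be the supremum of $|\#\{U_i\in I\}-N|I||$ over the initial subintervals $I$ of $I_\nu$, and put $R_\nu=\min(X_\nu^2/n_\nu,X_\nu)$.

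Since $\varphi\ge h_\nu$ on $I_{\nu+1}$, we have $\sum h_\nu^2n_\nu\le2N\int\varphi^2+1$. Integration over the level sets of $\varphi$ gives
$$\Big|\sum_i\varphi(U_i)-N\!\int\varphi\Big|\le\sum_\nu h_\nu X_\nu\le\sum_\nu\Big(\frac{\tau h_\nu^2n_\nu}2+\frac{R_\nu}\tau\Big)\le\tau N\!\int\varphi^2+1+\frac1\tau\sum_\nu R_\nu.$$

It remains to bound $\sum R_\nu$. If the $U_i$ are replaced by a Poisson process of intensity $N$, the $R_\nu$ are independent. The maximal form of Bernstein's inequality gives
$$P(X_\nu\ge x)\le2\exp\{-x^2/(2n_\nu+2x/3)\}.$$
Thus $P(R_\nu\ge y)\le2e^{-3y/8}$ and $Ee^{R_\nu/8}\le2$. The process has exactly $N$ points with probability at least $1/(e\sqrt N)$. For the original sample, therefore,
$$P\Big(\sum_\nu R_\nu>C\log n\Big)\le e\sqrt n\,2^{\bar\nu+1}n^{-C/8}.$$
A large absolute $C$ and a union bound over the index sets finish the proof. ∎

**Proof of Lemma 5.3.** We use exponentially decaying weights, as in the analysis of least squares projections (cf. Douglas, Dupont and Wahlbin (1975)). Curvature of the criterion is replaced by a balance between the positive and negative terms of (2.2).

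Put $N=n/k$, $w=x_+-x_-$ and
$$\mu(x)=\min\{M(x_0+x),-M(x_0-x)\}.$$
The function $\mu$ is nondecreasing. Since $x_-<x_0<x_+$, (5.5) gives $N\mu(w)\ge\lambda_1\log n$, and hence $N\ge2\lambda_1\log n$. From $|\Psi^2(y)-\Psi^2(y')|\le|\Psi(y)-\Psi(y')|$ we get
$$V(x_0)\le V(x_\pm)+|M(x_\pm)|\le3|M(x_\pm)|,$$
so that $V(x_0)\le3\mu(w)$.

Let $Z_j=\sum_i\Psi(u_i+x_0)B_j(T_i)$. The level sets $\{B_j>z\}$ are intervals of length at most $(m+1)/k$. Apply Lemma 5.2(iii) to them with $\tau=\lambda_1^{-1/2}$, and integrate over $0<z<1$. This yields
$$|Z_j|\le C\lambda_1^{-1/2}N\mu(w). \tag{5.7}$$

Let $\xi_i(x)=\Psi(u_i+x_0+x)-\Psi(u_i+x_0)$, which has the sign of $x$. Its absolute value is an integral, over $|z|\le1/2$, of indicators that $u_i$ lies in an interval. For large $\lambda_1$, Lemma 5.2(i) and (ii) therefore give
$$cN|M(x_0+x)|\le\sum_{T_i\in J}|\xi_i(x)|\le CN|M(x_0+x)| \tag{5.8}$$
whenever $|x|\ge w$ and $1/\{12(m+1)^2\}\le k|J|\le m+1$.

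Write $e=g_0-x_0-\widehat s$, and choose $s=\sum_j\beta_jB_j$ with $\|e-s\|\le\varepsilon_k$. Let $a_j$ be the supremum of $|s|$ over the knot intervals on which $B_j$ is not identically zero. The B-splines active on a knot interval form a fixed polynomial basis after rescaling, so $|\beta_j|\le Ca_j$. With $\xi_i=\xi_i(e(T_i))$, define
$$D_j^\pm=\sum_i\max(\pm\xi_i,0)B_j(T_i),\qquad D_j=D_j^++D_j^-,\qquad E_j=\sum_i\xi_ie(T_i)B_j(T_i).$$
Every term of $E_j$ is nonnegative. Equation (2.2) says that $D_j^+-D_j^-=-Z_j$. Hence
$$D_j\le2\min(D_j^+,D_j^-)+|Z_j|. \tag{5.9}$$

Let $j_0$ maximize $a_j$, and put $\omega_j=\exp(-\alpha|j-j_0|)$ with $0<\alpha\le1$. We have $\sum_jB_j(t)\{s(t)-\beta_j\}=0$. The weights of the B-splines active at $t$ have ratios within $C\alpha$ of one. It follows that
$$\Big|\sum_j\omega_jB_j(t)\{s(t)-\beta_j\}\Big|\le C\alpha\sum_j\omega_ja_jB_j(t).$$
Substituting $e=(s-\beta_j)+(e-s)+\beta_j$ in $E_j$, we obtain
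$$\sum_j\omega_jE_j\le\sum_j\omega_j\Gamma_j,\qquad\Gamma_j=(C\alpha a_j+\varepsilon_k)D_j+Ca_j|Z_j|. \tag{5.10}$$
Set $a_*=A(w+\varepsilon_k)$ with $A\ge4$. We bound $\Gamma_j$ in two cases.

*Case $a_j\ge a_*$.* By Markov's inequality, $s$ has constant sign and $|s|\ge a_j/2$ on a subinterval of length $1/\{4(m+1)^2k\}$ of one of the knot intervals defining $a_j$. On the middle third $J$ of this subinterval, $B_j\ge c$. Suppose the sign is positive, the other case being symmetric. Then $e\ge x:=a_j/4\ge w$ on $J$, and (5.8) gives
$$E_j\ge cxNM(x_0+x)\ge cxN\mu(a_j/4). \tag{5.11}$$
Splitting $D_j^+$ according to whether $e(T_i)\le x$, and using (5.8) again,
$$D_j^+\le CNM(x_0+x)+E_j/x\le CE_j/a_j.$$
By (5.7) and (5.11), $a_j|Z_j|\le C\lambda_1^{-1/2}E_j$. Then (5.9) gives $a_jD_j\le CE_j$. Consequently
$$\Gamma_j\le C(\alpha+A^{-1}+\lambda_1^{-1/2})E_j\le E_j/2,$$
once $\alpha$ is fixed small and $A$ and $\lambda_1$ are fixed large.

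*Case $a_j<a_*$.* Here $|e|\le2a_*$ wherever $B_j>0$. By (5.8), $D_j^\pm\le CN|M(x_0\pm2a_*)|$. With (5.7) and (5.9), this gives $\Gamma_j\le Ca_*N\mu(2a_*)$.

Finally, suppose $a_{j_0}\ge8a_*$. Since $\sum_j\omega_j\le C$, the two cases together with (5.10) and (5.11) give
$$ca_{j_0}N\mu(a_{j_0}/4)\le E_{j_0}\le Ca_*N\mu(2a_*).$$
As $\mu(a_{j_0}/4)\ge\mu(2a_*)>0$, we get $a_{j_0}\le Ca_*$. In all cases, then, $\|e\|\le a_{j_0}+\varepsilon_k\le C_1(w+\varepsilon_k)$. ∎

**Proof of Lemma 5.4.** Choose $\Psi_0\in\mathcal A$ whose objective in (1.3) is at least $\eta(\delta)/2$. Put
$$D=E\{\Psi_0(u+\delta)-\Psi_0(u)\},\qquad a=E\{\Psi_0(u+\delta)+\Psi_0(u)\}/2.$$
Then $D\ge\eta(\delta)/2$, and
$$E\{\Psi_0(u+\delta)-a\}^2+E\{\Psi_0(u)-a\}^2\le E\Psi_0^2(u+\delta)+E\Psi_0^2(u)\le D.$$
The score $\Psi(y)=\{\Psi_0(y+\delta/2)-a\}/16$ has $M(\pm\delta/2)=\pm D/32$ and $V(\pm\delta/2)\le D/256$. This proves both inequalities. If $F$ is symmetric, $\{\Psi(y)-\Psi(-y)\}/2$ has the same two means and satisfies the same bound on $V$. ∎

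## References

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. Invent. Math. **207**, 425-517.

Cattaneo, M. D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. Ann. Statist. **50**, 170-196.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Cox, D. D. (1983). Asymptotics for M-type smoothing splines. Ann. Statist. **11**, 530-551.

Douglas, J., Dupont, T. and Wahlbin, L. (1975). The stability in $L^q$ of the $L^2$-projection into finite element function spaces. Numer. Math. **23**, 193-197.

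Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman-Pearson lemma for capacities. Ann. Statist. **1**, 251-263.

Jirak, M., Meister, A. and Reiss, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. Ann. Statist. **42**, 1970-2002.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. Ann. Statist. **11**, 286-295.

Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. In Proceedings of the 37th Conference on Learning Theory.

Lai, P. Y. and Lee, S. M. S. (2008). Ratewise efficient estimation of regression coefficients based on $L_p$ procedures. Statist. Sinica **18**, 1619-1640.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. **35**, 454-466.

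Schumaker, L. L. (1981). Spline Functions: Basic Theory. John Wiley, New York.

Shi, P. and Li, G. (1995). Global convergence rates of B-spline M-estimators in nonparametric regression. Statist. Sinica **5**, 303-318.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. Ann. Statist. **10**, 1040-1053.

Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
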